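# The Exact Actuator Reserve for Safe Consensus in a Known Corridor under Asymmetric Input and Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much actuator authority scalar agents need in order to agree inside a common moving corridor, beyond what each needs to stay safe alone. The corridor is known in advance. Each agent has its own input interval, with asymmetry ratio at most $\kappa$, and its own input-rate limit. We prove that the threshold is

$$\Lambda(\kappa)=\frac{(1+\sqrt{1+\kappa})^2}{1+2\sqrt{1+\kappa}},$$

which is about $1.522$ for symmetric actuators and grows as $\sqrt\kappa/2$. If every agent has a safe path on which its limits exceed its needs by a factor larger than $\Lambda(\kappa)$, safe consensus is achievable from all individually viable initial states. For every smaller factor, there are a corridor and two agents that no controller can synchronize safely. When the agents share a safe path but their limits are private, the threshold is $1$ on strongly connected digraphs and $\Lambda(\kappa)$ on all other rooted digraphs. With command limits in place of rate limits, it lies between $\Lambda(\kappa)$ and $3\Lambda(\kappa)$. With jerk limits, it is infinite.

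## I. Introduction

Agents that agree asymptotically must all be able to follow one motion. Classical consensus theory [1], [2] places no restriction on that motion. Barrier Lyapunov functions [3] and control barrier functions [4] confine it to a safe set, and actuator limits restrict it further. When these requirements conflict, funnel and performance controllers relax the output constraint [5], [6]. Other designs certify the feasibility of a safety filter at the current state [7], or seek a reference in the intersection of the agents' admissible sets [8], [9]. These works do not quantify how much individual authority guarantees that a common motion exists.

The closest work is the networked Admissibility-Preserving Control (APC) of Sinha, Gopikannan, and Kumar [10]. It achieves consensus over rooted digraphs in a common moving corridor, with heterogeneous asymmetric inputs generated by a dynamic Admissibility-Preserving Input Realization (APIR). Its sufficient compatibility conditions are checked agent by agent: each actuator is compared with a demand that does not involve the other agents' limits. A computable command bound can be checked in the same way, and a general treatment of prescribed command limits is left open. We ask how far a certificate of this kind can be improved.

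If only input magnitudes are limited, agreement costs nothing. The taut string minimizes all convex integral functionals of the velocity at once [11], so one path suits every actuator. The situation changes when the input must also vary at a limited rate. An agent with little reverse authority must turn sharply to avoid overshoot, whereas a sluggish agent must overshoot and then reverse quickly. Each can be safe although no path suits both.

The underlying mathematical question is one of constrained interpolation. Fefferman, Jiang, and Luli [12] construct range-restricted $C^2$ interpolants whose norm is optimal up to a constant. Jiang and Luli [13] find the exact least curvature of a monotone interpolant of Hermite data. We use the extremal two-point velocity profile that appears in [13]. We also use the envelope technique associated with Ilmanen's insertion lemma [14] and $C^{1,1}$ extension [15]. Those results control a single norm. We need one path whose two directional speeds and acceleration are all close to their separate minima, with the best constant. To our knowledge, this constant has not been determined before.

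For a corridor known in advance, our contributions are as follows: (i) we prove a sharp insertion theorem and derive an agent-by-agent certificate that accepts every rate-limited agent with reserve above $\Lambda(\kappa)$; (ii) we construct periodic corridors in which any smaller reserve is insufficient, even for centralized control; (iii) we show that $\Lambda(\kappa)$ is also the exact price of losing strong connectivity when limits are private; and (iv) we show that the threshold is of order $\sqrt\kappa$ under APIR command limits and infinite under jerk limits.

## II. Problem Formulation

We consider $N\ge2$ agents on a fixed digraph $\mathcal G$ with node set $\mathcal V$, and write $[s]_+=\max\{s,0\}$.

**Assumption 1.** The digraph $\mathcal G$ has a node from which every other node can be reached.

As in [10], agent $i$ consists of an integrator and an APIR driven by a bounded measurable command $v_i$:

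$$\dot x_i=u_i,\qquad \dot u_i=p_{1,i}\left[\sigma_i(u_i)v_i-p_{2,i}u_i\right],\qquad p_{1,i},p_{2,i}>0. \tag{1}$$

The actuator interval is $\mathcal U_i=(\underline u_i,\overline u_i)$, with $\underline u_i<0<\overline u_i$. For an even $\gamma_i\ge2$, the gain is $\sigma_i(u)=1-(u/\overline u_i)^{\gamma_i}$ if $u\ge0$ and $\sigma_i(u)=1-(u/\underline u_i)^{\gamma_i}$ if $u<0$.

We add a rate limit $R_i>0$ to this model and call a trajectory *admissible* if

$$u_i(t)\in\mathcal U_i,\qquad |\dot u_i(t)|\le R_i. \tag{2}$$

Bounds on derivatives of Lipschitz functions are understood almost everywhere. Limits on $v_i$ are treated in Corollary 2.

**Assumption 2.** A known $\kappa\ge1$ satisfies $1/\kappa\le\overline u_i/|\underline u_i|\le\kappa$ for all $i$.

**Assumption 3.** The corridor $\Omega(t)=(\xi_\ell(t),\xi_u(t))$, $t\ge0$, is known to all agents in advance. Its boundaries are $C^2$ and are bounded together with their first two derivatives. Its width lies in $[\delta_\xi,\Delta_\xi]$, where $\delta_\xi>0$.

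A *path* is a function $y$ on $[0,\infty)$ with Lipschitz derivative. It is *safe* if $y(t)\in\Omega(t)$ for all $t$. It has *reserve* $(\lambda,\mu)$ for agent $i$ if

$$(\lambda\dot y,\mu\ddot y)\in\mathcal S_i:=[\underline u_i,\overline u_i]\times[-R_i,R_i]. \tag{3}$$

Reserve $\lambda$ means reserve $(\lambda,\lambda)$. A team has a given *individual reserve* if each agent has its own safe path with that reserve. It has that *joint reserve* if one safe path serves all agents.

An initial state of agent $i$ is *viable* if it equals $(y(0),\dot y(0))$ for a safe path with some reserve greater than $1$. Thus the initial state needs only an arbitrarily small surplus of authority.

**Lemma 1.** *Under Assumption 3, let $y$ be a safe path and $y^\star$ a path in the closed corridor, both with reserve greater than $1$ for agent $i$. For every $t_1\ge0$, some bounded command generates a safe admissible trajectory from $(y(0),\dot y(0))$ that equals $y$ on $[0,t_1]$ and approaches $y^\star$ exponentially.*

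*Proof.* Let $\chi=1$ on $[0,t_1]$ and $\chi(t)=(1+\alpha(t-t_1))e^{-\alpha(t-t_1)}$ afterwards, where $\alpha>0$. Then $0<\chi\le1$, $|\dot\chi|\le\alpha$, and $|\ddot\chi|\le\alpha^2$. The path $x=\chi y+(1-\chi)y^\star$ is safe, and $|x-y^\star|\le\Delta_\xi\chi$.

The pair $(\dot x,\ddot x)$ differs from $\chi(\dot y,\ddot y)+(1-\chi)(\dot y^\star,\ddot y^\star)$ by at most $\alpha\Delta_\xi$ in the first component and $2\alpha(\overline u_i-\underline u_i)+\alpha^2\Delta_\xi$ in the second. The set $\mathcal S_i$ is convex with the origin in its interior, so $x$ has reserve greater than $1$ for small $\alpha$. Hence $\sigma_i(\dot x)$ is bounded away from zero, and the bounded command

$$v_i=\frac{\ddot x/p_{1,i}+p_{2,i}\dot x}{\sigma_i(\dot x)} \tag{4}$$

generates $x$. ∎

*Safe consensus* means that all trajectories are safe and admissible on $[0,\infty)$ and that $x_i-x_j\to0$ for all $i,j$.

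In a *distributed protocol*, the command of agent $i$ is determined by public data and by the parameters and initial states of the agents that can reach $i$ in $\mathcal G$, including $i$ itself. The public data are the corridor, the digraph, $\kappa$, and the design constants. This definition covers all deterministic feedback and message-passing laws on $\mathcal G$.

**Problem 1.** Find the least individual reserve that guarantees safe consensus from viable initial states, for all teams and corridors satisfying Assumptions 2 and 3. Find also the least joint reserve under which a distributed protocol on $\mathcal G$ gives this guarantee.

## III. Main Results

The answer is governed by the trade-off curve

$$\Gamma_\kappa(\lambda)=\frac{(\kappa+\lambda)^2}{4(1+\kappa)(\lambda-1)},\qquad 1<\lambda\le\frac{\kappa+4}{3}. \tag{5}$$

With $\eta=(\lambda-1)/(1+\kappa)\in(0,1/3]$, its value is

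$$M=\frac{(1+\eta)^2}{4\eta}\ge\frac43. \tag{6}$$

Thus $\Gamma_\kappa$ is strictly decreasing. Substituting $\eta=1/(1+2\sqrt{1+\kappa})<1/3$ shows that $\Gamma_\kappa(\Lambda(\kappa))=\Lambda(\kappa)$.

We shall combine a path $f$ of low speed with a path $g$ of low acceleration. After normalizing the velocity range of $f$ to $[0,1]$, we assign the target velocity $\Phi(\dot g(t))$ to each instant $t$, where

$$\Phi(r)=\begin{cases}\max\{r/2,-\eta\},&r\le0,\\ r,&0\le r\le1,\\ \min\{(1+r)/2,\,1+\eta\},&r\ge1.\end{cases} \tag{7}$$

The map $\Phi$ is $1$-Lipschitz. It satisfies $\Phi(1-r)=1-\Phi(r)$, and $\Phi(r)\le r$ for $r\ge0$. The following estimate bounds the least displacement needed to pass between two target velocities.

**Lemma 2.** *Let $0<\eta\le1/3$ and let $M$ be given by (6). Let $q:[0,T]\to\mathbb R$ be $1$-Lipschitz, with $s_1=\Phi(q(0))$ and $s_2=\Phi(q(T))$. Then*

$$X:=\int_0^T\max\{s_1-Mt,\ s_2-M(T-t),\ -\eta\}\,dt\le\left[\int_0^Tq\,dt\right]_+. \tag{8}$$

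*Proof.* Write $r_1=q(0)$ and $r_2=q(T)$. If both are nonpositive, so is the integrand of $X$. We therefore assume that at least one is positive.

Set $m=(T-r_1-r_2)/2$. Since $|r_1-r_2|\le T$, we have $r_j\ge-m$. Integrating $q(t)\ge\max\{r_1-t,r_2-(T-t)\}$ gives

$$\int_0^Tq\,dt\ge G:=\frac12\sum_{j=1}^2(r_j+m)^2-mT.$$

Let $\theta=1$ if $m\le\eta$ and $\theta=\eta/m$ otherwise, and put $n=\theta m=\min\{m,\eta\}$. The integrand of $X$ is at most $-n+[s_1+n-Mt]_++[s_2+n-M(T-t)]_+$. Therefore

$$X\le\frac1{2M}\sum_{j=1}^2[s_j+n]_+^2-nT=\theta G-\frac{d(r_1)+d(r_2)}{2M},$$

where

$$d(r)=M\theta(r+m)^2-[\Phi(r)+n]_+^2.$$

Since $0<\theta\le1$, it suffices to prove $d(r_1)+d(r_2)\ge0$.

*Case 1: $m\le0$.* Here $\theta=1$, $n=m$, and $r_j\ge-m\ge0$. Thus $\Phi(r_j)\le r_j$ gives $d(r_j)\ge0$.

*Case 2: $m\ge2\eta$.* Here $n=\eta$. We show that $d(r)\ge0$ for every $r\ge-m$.

- If $-m\le r\le0$, then $\Phi(r)+\eta=\eta[1+r/(2\eta)]_+\le\theta(r+m)$, and $\theta^2\le M\theta$.
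- If $0\le r\le\eta$, then $(r+m)^2/m$ is nondecreasing in $m\ge\eta$. Hence $\theta(r+m)^2\ge(r+\eta)^2$.
- If $r\ge\eta$, then $M\theta(r+m)^2\ge4M\eta r=(1+\eta)^2r$. The inequality $\Phi(r)+\eta\le(1+\eta)\sqrt r$ holds at $r=\eta$, $1$, and $1+2\eta$. Its left side is affine between these points and constant afterwards, while its right side is concave and increasing. It therefore holds for all $r\ge\eta$.

*Case 3: $0<m<2\eta$.* Since one $r_j$ is positive, it suffices to show

$$d\ge-n^2/3\ \text{ on }[-m,0],\qquad d\ge n^2/3\ \text{ on }[0,\infty). \tag{9}$$

For $r\in[-m,0]$, put $z=1+r/m\in[0,1]$. Since $n\le m$, we have $\Phi(r)+n=n-(1-z)m/2\le n(1+z)/2$ and $M\theta(r+m)^2=Mnmz^2\ge n^2z^2$. The first bound follows from

$$z^2-\frac{(1+z)^2}{4}+\frac13=\frac{(3z-1)^2}{12}.$$

For $r\ge0$ and $m\le\eta$, we have $d(r)\ge(M-1)(r+m)^2\ge n^2/3$.

It remains to treat $r\ge0$ and $\eta<m<2\eta$. In this range $n=\eta$, $\theta>1/2$, and $1-m\ge\eta$. On $[0,1]$,

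$$d(r)=(M\theta-1)r^2+2\eta(M-1)r+M\eta m-\eta^2$$

is either concave or increasing, so its minimum is at an endpoint. The endpoint values satisfy

$$d(0)\ge(M-1)\eta^2\ge\eta^2/3,\qquad d(1)=M\theta(1-m)^2\ge\eta^2/3.$$

For $r\ge1$, $d$ is the product of the two factors $\sqrt{M\theta}\,(r+m)\pm(\Phi(r)+\eta)$. Both are positive at $r=1$, and both are nondecreasing because $\sqrt{M\theta}\ge1/2$. Hence $d(r)\ge d(1)$, which proves (9). ∎

**Proposition 1 (Insertion with speed and acceleration bounds).** *Let $a,b,c>0$ and $0<\eta\le1/3$. Let $f$ be Lipschitz on $[0,\infty)$ with $-a\le\dot f\le b$, and let $g$ be a path with $|\ddot g|\le c$. Then some path $y$ satisfies $\min\{f,g\}\le y\le\max\{f,g\}$ and*

$$-a-\eta(a+b)\le\dot y\le b+\eta(a+b),\qquad|\ddot y|\le\frac{(1+\eta)^2}{4\eta}\,c. \tag{10}$$

*Proof.* Put $w=a+b$ and replace each function $\phi$ by $t\mapsto(c/w^2)\phi(wt/c)+at/w$. We may then assume $0\le\dot f\le1$ and $|\ddot g|\le1$. We must obtain $-\eta\le\dot y\le1+\eta$ and $|\ddot y|\le M$.

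*Step 1: Extreme trajectories.* Let $\operatorname{sat}$ denote projection onto $[-\eta,1+\eta]$. For $\tau\ge0$ and $t\in\mathbb R$, define

$$\begin{aligned}L_\tau(t)&=\min\{f(\tau),g(\tau)\}+\int_\tau^t\operatorname{sat}\big(\Phi(\dot g(\tau))-M(s-\tau)\big)\,ds,\\ H_\tau(t)&=\max\{f(\tau),g(\tau)\}+\int_\tau^t\operatorname{sat}\big(\Phi(\dot g(\tau))+M(s-\tau)\big)\,ds.\end{aligned}$$

Both have slopes in $[-\eta,1+\eta]$. Moreover, $-M\le\ddot L_\tau\le0\le\ddot H_\tau\le M$.

*Step 2: Ordering.* We claim that $L_{\tau_1}\le H_{\tau_2}$ for all $\tau_1,\tau_2$. Suppose first that $T=\tau_2-\tau_1\ge0$, and put $s_j=\Phi(\dot g(\tau_j))$.

Since $|s_1-s_2|\le T\le MT$, the convex function $H_{\tau_2}-L_{\tau_1}$ has nonpositive derivative at $\tau_1$ and nonnegative derivative at $\tau_2$. It therefore attains its global minimum at some $t^*\in[\tau_1,\tau_2]$. The minimum equals

$$H_{\tau_2}(\tau_2)-L_{\tau_1}(\tau_1)-\int_{\tau_1}^{t^*}\dot L_{\tau_1}\,dt-\int_{t^*}^{\tau_2}\dot H_{\tau_2}\,dt.$$

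The two integrals sum to at most the quantity $X$ of Lemma 2, with $q(t)=\dot g(\tau_1+t)$. Also,

$$H_{\tau_2}(\tau_2)-L_{\tau_1}(\tau_1)\ge\max\{f(\tau_2)-f(\tau_1),\,g(\tau_2)-g(\tau_1)\}\ge[g(\tau_2)-g(\tau_1)]_+.$$

By (8), the minimum is nonnegative.

For $\tau_1>\tau_2$, apply this result to $t-f$ and $t-g$. By the symmetry of $\Phi$ and $\operatorname{sat}$, their lower and upper trajectories are $t-H_\tau$ and $t-L_\tau$. Hence $t-H_{\tau_2}\le t-L_{\tau_1}$, as claimed.

*Step 3: Envelope.* Let $\mathcal F$ be the family of functions $\phi$ on $\mathbb R$ such that $\phi+Mt^2/2$ is convex and $\phi\le H_\tau$ for all $\tau$. By Step 2, it contains every $L_\tau$. Its pointwise supremum $y$ is finite, belongs to $\mathcal F$, and satisfies $L_\tau(\tau)\le y(\tau)\le H_\tau(\tau)$. Thus $y$ lies between $f$ and $g$.

For $h>0$, the derivative bounds on $H_\tau$ show that the three functions

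$$y(t+h)-(1+\eta)h,\qquad y(t-h)-\eta h,\qquad\tfrac12\left[y(t+h)+y(t-h)-Mh^2\right]$$

also belong to $\mathcal F$. They are therefore at most $y(t)$. The first two inequalities give the slope bounds. The third shows that $y-Mt^2/2$ is concave. Since $y+Mt^2/2$ is convex, $\dot y$ exists and is $M$-Lipschitz. ∎

We now express the demands in terms of the corridor. The least reverse and forward speeds that it requires are

$$a_0=\sup_{0\le s<t}\frac{[\xi_\ell(s)-\xi_u(t)]_+}{t-s},\qquad b_0=\sup_{0\le s<t}\frac{[\xi_\ell(t)-\xi_u(s)]_+}{t-s}.$$

We set

$$a=\max\{a_0,b_0/\kappa\},\qquad b=\max\{b_0,a_0/\kappa\},\qquad c=\inf_{\xi_\ell\le g\le\xi_u}\|\ddot g\|_\infty, \tag{11}$$

where the infimum is over paths. All three numbers are finite under Assumption 3.

**Theorem 1 (Sufficient reserve).** *Let Assumptions 2 and 3 hold. Suppose that, for some $\nu\in(1,(\kappa+4)/3]$,*

$$\nu a<-\underline u_i,\qquad\nu b<\overline u_i,\qquad\Gamma_\kappa(\nu)\,c<R_i,\qquad i\in\mathcal V. \tag{12}$$

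*Then a protocol without communication achieves safe consensus from all viable initial states, with exponential convergence and bounded commands.*

*If $1<\lambda\le(\kappa+4)/3$ and $\mu>\Gamma_\kappa(\lambda)$, then every team with individual reserve $(\lambda,\mu)$ satisfies (12), with $\nu$ depending only on $\kappa,\lambda,\mu$.*

*Proof.* *Step 1: Two optimal paths.* By the definition of $a_0$ and $b_0$, the McShane-type envelope [16]

$$f(t)=\sup_{s\ge0}\left\{\xi_\ell(s)-a[t-s]_+-b[s-t]_+\right\}$$

lies in the closed corridor and satisfies $-a\le\dot f\le b$.

A minimizing sequence for $c$ has bounded values and second derivatives, and hence bounded first derivatives. The Arzelà–Ascoli theorem yields a path $g$ in the closed corridor with $|\ddot g|\le c$.

*Step 2: A common path.* We construct a path $y^\star$ in the closed corridor with

$$-\nu a\le\dot y^\star\le\nu b,\qquad|\ddot y^\star|\le\Gamma_\kappa(\nu)\,c. \tag{13}$$

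If $a$ or $b$ vanishes, both do, and the constant $f$ works. If $c=0$, the bounded affine function $g$ is constant and works.

Otherwise, apply Proposition 1 with $\eta=(\nu-1)/(1+\kappa)$. Definition (11) gives $1/\kappa\le b/a\le\kappa$, so $\eta(a+b)\le(\nu-1)\min\{a,b\}$. Hence (10) implies (13).

*Step 3: Realization.* The path $y^\star$ depends only on the corridor, $\kappa$, and $\nu$, so all agents can select the same one. By (12) and (13), it has reserve greater than $1$ for each agent. Lemma 1 then gives the first assertion.

*Step 4: Reserve implies compatibility.* A safe path with reserve $(\lambda,\mu)$ for agent $i$ gives $\lambda a_0\le-\underline u_i$, $\lambda b_0\le\overline u_i$, and $\mu c\le R_i$. By Assumption 2, also $\lambda a\le-\underline u_i$ and $\lambda b\le\overline u_i$. By continuity, some $\nu\in(1,\lambda)$ has $\Gamma_\kappa(\nu)<\mu$. This $\nu$ satisfies (12). ∎

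A prescribed output margin is obtained by applying Theorem 1 to the correspondingly narrowed corridor. We next show that the curve (5) cannot be lowered.

**Theorem 2 (Matching obstruction).** *Let $\kappa\ge1$, $1<\lambda\le(\kappa+4)/3$, and $1<\mu<\Gamma_\kappa(\lambda)$. Put*

$$D=\frac{(\kappa+\lambda)^2}{\mu}-4(1+\kappa)(\lambda-1)>0.$$

*There exist a smooth periodic corridor, two agents $\mathrm A$ and $\mathrm B$ satisfying Assumption 2, and a common initial state from which each agent has a safe path with reserve $(\lambda,\mu)$, such that all safe admissible trajectories satisfy*

$$\limsup_{t\to\infty}|x_{\mathrm A}(t)-x_{\mathrm B}(t)|\ge D/4. \tag{14}$$

*Proof.* *Step 1: The corridor.* Let $T=4(1+\kappa)$ and $P=T+T/\kappa$. Define $f(0)=g(0)=0$ and

$$\begin{aligned}&\dot f=-1,\quad\dot g=\kappa-\min\{t,T-t\}&&\text{on }(0,T),\\&\dot f=\dot g=\kappa&&\text{on }(T,P).\end{aligned}$$

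Then $f(T)=g(T)=-T$ and $f(P)=g(P)=0$, so both functions extend $P$-periodically. They coincide on the rising ramps $[T,P]+P\mathbb Z$. Also, $\dot g$ is continuous, $|\dot g|\le\kappa+2$, and $|\ddot g|\le1$.

For $0<\varepsilon<1$, choose smooth $P$-periodic boundaries with

$$\frac\varepsilon2\le\min\{f,g\}-\xi_\ell\le\varepsilon,\qquad\frac\varepsilon2\le\xi_u-\max\{f,g\}\le\varepsilon. \tag{15}$$

This corridor satisfies Assumption 3.

*Step 2: The agents.* Let $\tilde f$ be a mollification of $f$ by an even nonnegative kernel. For a sufficiently narrow kernel, $\tilde f$ is safe and equals $g$ near the middle of each ramp. Its slope lies in $[-1,\kappa]$. Set

$$\mathcal U_{\mathrm A}=(-\lambda,\lambda\kappa),\quad R_{\mathrm A}=\mu\|\ddot{\tilde f}\|_\infty,\qquad\mathcal U_{\mathrm B}=(-\lambda(\kappa+2),\lambda(\kappa+2)),\quad R_{\mathrm B}=\mu.$$

The paths $\tilde f$ and $g$ have reserve $(\lambda,\mu)$ for $\mathrm A$ and $\mathrm B$, respectively. We start the mission at the middle of a ramp, where their positions and velocities agree. Below, time is measured from the start of an arbitrary later period.

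*Step 3: Forced overshoot.* Let $x_{\mathrm B}$ be safe and admissible. On $[-1,0]$ and on $[T,T+1]$, it is within $\varepsilon$ of a line of slope $\kappa$. Taylor's formula with step $\sqrt\varepsilon$ shows that $\dot x_{\mathrm B}(0)$ and $\dot x_{\mathrm B}(T)$ differ from $\kappa$ by at most $(2+\mu/2)\sqrt\varepsilon$.

Put $t_0=(\kappa+\lambda)/\mu<T/2$. Expanding forward from $0$ and backward from $T$ gives

$$\begin{aligned}x_{\mathrm B}(t_0)&\ge\kappa t_0-\tfrac12\mu t_0^2-C\sqrt\varepsilon,\\x_{\mathrm B}(T-t_0)&\le-T-\kappa t_0+\tfrac12\mu t_0^2+C\sqrt\varepsilon,\end{aligned}$$

where $C=1+(2+\mu/2)t_0$.

*Step 4: Recurring disagreement.* The input bound of agent $\mathrm A$ gives $x_{\mathrm A}(t_0)-x_{\mathrm A}(T-t_0)\le\lambda(T-2t_0)$. Thus $e=x_{\mathrm B}-x_{\mathrm A}$ satisfies

$$e(t_0)-e(T-t_0)\ge2(\kappa+\lambda)t_0-\mu t_0^2-(\lambda-1)T-2C\sqrt\varepsilon=D-2C\sqrt\varepsilon.$$

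Hence $|e|\ge D/2-C\sqrt\varepsilon$ at least once in every period. Choosing $\varepsilon$ with $C\sqrt\varepsilon\le D/4$ proves (14). ∎

The proof concerns trajectories only. It therefore applies to every controller and to every team containing $\mathrm A$ and $\mathrm B$. On the diagonal $\lambda=\mu$, the two theorems solve Problem 1.

**Corollary 1 (Exact thresholds).** *Under Assumptions 1–3, the following statements hold for viable initial states.*

1. *On every $\mathcal G$, individual reserve $\lambda>\Lambda(\kappa)$ suffices for distributed safe consensus. For $1<\lambda<\Lambda(\kappa)$, some team and corridor with individual reserve $\lambda$ admit no safe consensus under any controller.*
2. *If $\mathcal G$ is strongly connected, joint reserve $\lambda>1$ suffices for distributed safe consensus.*
3. *If $\mathcal G$ is not strongly connected, joint reserve $\lambda>\Lambda(\kappa)$ suffices. For $1<\lambda<\Lambda(\kappa)$, there are a corridor and two teams with joint reserve $\lambda$ such that every distributed protocol fails for at least one team.*

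*Proof.* If $\lambda>\Lambda(\kappa)$, the inequalities in Step 4 of Theorem 1 give (12) with $\nu=\Lambda(\kappa)$. If $1<\lambda<\Lambda(\kappa)$, then $\lambda<\Gamma_\kappa(\lambda)$, and Theorem 2 applies to $\mathrm B$ and $N-1$ copies of $\mathrm A$. This proves statement 1 and the sufficiency in statement 3.

On a strongly connected digraph, all limits reach all agents in $N-1$ communication rounds, say by time $t_1$. Until then, each agent follows its own safe path. All agents then use the same rule to select a safe path with joint reserve greater than $1$, and apply Lemma 1. This proves statement 2.

Otherwise, choose nodes $j,k$ such that $j$ cannot reach $k$. Use the corridor and initial state of Theorem 2, with $\mu=\lambda$. Give every agent except $j$ a symmetric interval and a rate limit that dominate those of both $\mathrm A$ and $\mathrm B$. Let $j$ be $\mathrm A$ in one team and $\mathrm B$ in the other. The paths $\tilde f$ and $g$ show that each team has joint reserve $\lambda$.

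Agent $k$ follows the same trajectory in both teams. Safe consensus in both would therefore give $x_{\mathrm A}-x_{\mathrm B}\to0$, contradicting (14). ∎

We now replace the rate limit in (2) by the prescribed command limit $|v_i|\le V_i$, with $V_i>0$, raised in [10]. Reserve and viability are defined as before, with

$$\mathcal S_i=\left\{(u,\dot u)\in\mathcal U_i\times\mathbb R:\ p_{2,i}|u|\le V_i\sigma_i(u),\ \ |\dot u+p_{1,i}p_{2,i}u|\le p_{1,i}V_i\sigma_i(u)\right\}. \tag{16}$$

The second inequality is the command limit. The first restricts $u$ to the values that the limited command can sustain.

**Corollary 2 (Prescribed command limits).** *Under Assumptions 2 and 3 and the command-limited model (16), individual reserve $\lambda>3\Lambda(\kappa)$ suffices for safe consensus from viable initial states, without communication. For every $1<\lambda<\Lambda(\kappa)$ and any fixed APIR constants $p_{1,i},p_{2,i},\gamma_i$, there are a corridor and two agents with individual reserve $\lambda$ for which safe consensus is impossible.*

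*Proof.* We omit the index $i$. Since $\sigma$ is concave, $\mathcal S$ is compact and convex, with the origin in its interior.

Its inputs form the interval $[-\varrho(-\underline u),\varrho(\overline u)]$, where $\varrho(U)$ is the positive root of $p_2\varrho/V+(\varrho/U)^\gamma=1$. As $U$ increases, $\varrho(U)$ increases and $\varrho(U)/U$ decreases. This interval therefore has asymmetry at most $\kappa$.

Let $\mathcal Q$ be the product of this interval with $[-2p_1V,2p_1V]$. Then $\mathcal S\subseteq\mathcal Q$. The concave function $V\sigma(u)-p_2|u|$ equals $V$ at zero and vanishes at both endpoints. It is thus at least $2V/3$ on the interval scaled by $1/3$, which gives $\mathcal Q/3\subseteq\mathcal S$.

Apply the proof of Theorem 1 to the boxes $\mathcal Q$, with $\nu=\Lambda(\kappa)$. It yields one path with

$$(\dot y^\star,\ddot y^\star)\in\frac{\Lambda(\kappa)}{\lambda}\mathcal Q\subseteq\frac{3\Lambda(\kappa)}{\lambda}\mathcal S$$

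for every agent. The proof of Lemma 1 applies to the convex set (16), and the command (4) then satisfies $|v|\le V$. This proves sufficiency.

For the converse, choose $\lambda<\lambda'<\Lambda(\kappa)$ and take the example of Theorem 2 with reserve $(\lambda',\lambda')$. Replace each path and boundary $\phi$ by $\phi(\omega t)/\omega$. This preserves velocities and multiplies accelerations by $\omega$.

Give $\mathrm B$ an interval $(-U,U)$ so large that $\sigma_0:=\sigma(\lambda(\kappa+2))>\lambda/\lambda'$. Define its command limit by $p_1V=\lambda'\omega-p_1p_2U$. By (1), its admissible trajectories satisfy $|\ddot x_{\mathrm B}|\le\lambda'\omega$. For large $\omega$,

$$\lambda\omega+p_1p_2U\le p_1V\sigma_0,$$

so the rescaled $g$ has reserve $\lambda$ in (16).

Give $\mathrm A$ the interval $(-\lambda',\lambda'\kappa)$ and a command limit large enough for the rescaled $\tilde f$ to have reserve $\lambda$. Steps 3 and 4 of Theorem 2 use only the safety and acceleration bound of $\mathrm B$ and the reverse speed bound of $\mathrm A$. They therefore still give a recurring disagreement. ∎

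**Remark 1.** For fixed gains and initial data, the compatibility and command-bound conditions of [10] examine one agent's limits at a time. Any valid test of this form must reject $\mathrm A$ or $\mathrm B$. Consequently, no sharper estimate or different controller can make such a test accept all agents with a given reserve below $\Lambda(\kappa)$. Under rate limits, the test (12) with $\nu=\Lambda(\kappa)$ attains this bound.

**Remark 2.** No finite reserve implies the conditions of [10], where the agreement trajectory is a fixed convex combination of the boundaries. For the boundaries $\pm1+\frac12\sin\omega t$, that trajectory rises by $1$ in time $\pi/\omega$. It cannot be tracked if $\omega>\pi\overline u_i$, although the zero path has every reserve.

The controller of [10], however, is a causal feedback, whereas (4) is feedforward and uses the future corridor. Some preview is unavoidable for a guarantee based on reserve alone. Consider two corridors that equal $(-1,1)$ for a long time and then contract quickly to $(\frac12,1)$ and $(-1,-\frac12)$, respectively. Each contains a constant safe path, and rest at the origin is viable for each. A causal controller reaches the same state in both before the contraction, so it fails in one if the contraction is fast enough.

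The final result shows that a finite threshold is special to limits on the first two derivatives. We add the jerk limit $|\ddot u_i|\le J_i$ to (2), and require a path with reserve $\lambda$ to satisfy also $\lambda|y^{(3)}|\le J_i$.

**Proposition 2 (Jerk limits).** *For every $\lambda>1$, there are a smooth periodic corridor and two jerk-limited agents with symmetric input intervals, each having a safe path with reserve $\lambda$ from a common initial state, for which safe consensus is impossible.*

*Proof.* Put $\delta=1/(6\lambda^2)$ and $g(t)=-\cos t$. Choose a smooth $\psi$ with $0\le\psi'\le1$ that is the identity below $-\cos(\delta/2)$ and is constant above $-\cos\delta$. Then $f=\psi\circ g$ satisfies $|\dot f|\le\delta$ and equals $g$ on $[-\delta/2,\delta/2]$.

Choose a $2\pi$-periodic corridor as in (15). Give $\mathrm A$ the interval $(-\lambda\delta,\lambda\delta)$ and sufficiently large rate and jerk limits. Set all three limits of $\mathrm B$ equal to $\lambda$. The paths $f$ and $g$ then have reserve $\lambda$ for $\mathrm A$ and $\mathrm B$, respectively.

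Measure time from the start of any later period, and let $x_{\mathrm B}$ be safe and admissible. On $[-\delta/2,\delta/2]$, the function $x_{\mathrm B}-g$ is bounded by $\varepsilon$, and its third derivative is bounded by $\lambda+1$. Central differences with step $\varepsilon^{1/3}$ give $\dot x_{\mathrm B}(0)=O(\varepsilon^{2/3})$ and $\ddot x_{\mathrm B}(0)=1+O(\varepsilon^{1/3})$, with constants depending only on $\lambda$. Hence

$$x_{\mathrm B}(1/\lambda)-x_{\mathrm B}(0)\ge\frac1{2\lambda^2}-\frac1{6\lambda^2}-O(\varepsilon^{1/3})=2\delta-O(\varepsilon^{1/3}).$$

Agent $\mathrm A$ moves by at most $\delta$ in this time. For small $\varepsilon$, the disagreement reaches $\delta/4$ in every period. ∎

## IV. Numerical Illustration

All values in this section are evaluated from the closed forms above. Table I lists the threshold. The five actuator intervals in the first scenario of [10] have $\kappa=1.2/0.94$, for which $\Lambda(\kappa)\approx1.567$.

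**Table I.** Reserve threshold under input and rate limits.

| $\kappa$ | 1 | 3 | 8 | 24 | 99 |
|---|---|---|---|---|---|
| $\Lambda(\kappa)$ | 1.522 | 1.800 | 2.286 | 3.273 | 5.762 |

Consider the corridor of Theorem 2 with $\kappa=3$, in the limit $\varepsilon\to0$. Then $T=16$, and the largest corridor width is $8$.

With $\lambda=\mu=3/2$, each agent has 50% more authority than its own safe path requires. Between $t=3$ and $t=13$, agent $\mathrm B$ must descend by at least $20.5$, whereas agent $\mathrm A$ can descend by at most $15$. Their distance therefore reaches $2.75$ in every period, about a third of the largest width.

At $\lambda=\mu=9/5$, the obstruction disappears. A common path brakes from velocity $3$ to $-9/5$ in time $8/3$, holds that velocity for time $32/3$, and returns to velocity $3$ in time $8/3$. Its displacement is exactly the required $-16$.

The curve (5) also shows that a small input reserve is expensive even without asymmetry. For $\kappa=1$ and $\lambda=1.05$, the threshold for the rate reserve is $\Gamma_1(1.05)\approx10.5$.

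## V. Conclusions and Future Work

For scalar agents with input and rate limits in a known corridor, individual safety guarantees safe consensus above the reserve $\Lambda(\kappa)$ and does not guarantee it below. This constant bounds the improvement available to any agent-by-agent compatibility test. It is also the reserve that a jointly feasible team with private limits needs when its digraph is not strongly connected. Command limits preserve the square-root growth in $\kappa$, and jerk limits make the threshold infinite.

We have not settled the case of reserve exactly $\Lambda(\kappa)$, the trade-off for $\lambda>(\kappa+4)/3$, or the factor of three in Corollary 2. The dependence of the threshold on a finite preview horizon also remains open.
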